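Claude

*Autonomous unpublished manuscript*

NOTE

# A Short Proof of a Corrected Form of Verma's Theorem on Relaxed Lipschitz and Relaxed Monotone Operators

We show that Verma's convergence theorem for generalized variational inequalities is false as printed, and prove it under two added restrictions, $t\le 1$ and $(1-t)p<r$, which its original proof uses tacitly and neither of which can be dropped. The proof rests on one inner product estimate and yields, for steps $0<t\le1$, a weaker convergence condition that is linear in $t$.

## 1. INTRODUCTION

A variational inequality in a Hilbert space can be written as a fixed point equation for a projection [3], and iterating this equation is a standard way to solve it. Verma [6, Theorem 3.1], extending a result of Yao [7], applied this method to a generalized variational inequality (GVI) with a strongly monotone operator $f$, a relaxed Lipschitz operator $S$, and a relaxed monotone operator $T$. For wider classes of operators, see [2]. Verma's proof, in the manner of Noor [4], compares $f$ with the identity, expands two squared norms, and arrives at a contraction constant that is a sum of two square roots.

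The theorem cannot be proved as printed. Under its hypotheses the GVI may have no solution, and the iteration may diverge when there is one (Examples 3.1 and 3.2). Here we prove it in every case in which the argument of [6] is valid (Corollary 3.1). We still use the contraction principle, but we bound the inner product of the increments of $f$ and $S-T$ directly. One expansion then suffices, and the condition on the step becomes linear (Theorem 3.1). The comparison with the identity remains only as a triangle inequality for two complex numbers, used to check that the corrected hypothesis implies ours. A closing proposition, on which these results do not depend, determines exactly for which constants and steps the printed conclusion holds.

Two of the devices are borrowed. Passing to the variable $f(x)$ and estimating a pair of operators jointly is done for quasi-variational inequalities by Adly, Cojocaru, and Le [1]. Splitting an increment into components along and across $x-x'$, and testing sharpness on complex multiplications, are the ideas behind the scaled relative graph of Ryu, Hannah, and Yin [5]. No result of [1] or [5] is needed below.

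## 2. PRELIMINARIES

Throughout, $H\neq\{0\}$ is a real Hilbert space, $K\subset H$ is nonempty, closed, and convex, and $P_K$ is the metric projection. Given $f\colon H\to H$ and $S,T\colon H\to 2^H$ with nonempty values, the GVI problem asks for $x\in H$, $w\in S(x)$, and $z\in T(x)$ with

$$f(x)\in K,\qquad \langle f(x)-(w-z),\,v-f(x)\rangle\ge0\quad\text{for all }v\in K. \tag{1}$$

DEFINITION 2.1. An operator $F\colon H\to2^H$ is *Lipschitz continuous* with constant $L$ if $\|y-y'\|\le L\|x-x'\|$ whenever $y\in F(x)$ and $y'\in F(x')$.

This is the definition used in [6]. Taking $x=x'$ shows that such an operator is single-valued, so we treat $S$ and $T$ as maps.

DEFINITION 2.2. The triple $(f,S,T)$ is *admissible* with constants $r,s,m,c,d>0$ and $k\ge c$ if $f,S,T$ are Lipschitz continuous with constants $s,m,d$, respectively, and for all $x,x'\in H$,

$$\begin{aligned}
\langle fx-fx',x-x'\rangle&\ge r\|x-x'\|^2 &&(f\text{ is strongly monotone}),\\
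\langle Sx-Sx',x-x'\rangle&\le -k\|x-x'\|^2 &&(S\text{ is relaxed Lipschitz}),\\
\langle Tx-Tx',x-x'\rangle&\ge -c\|x-x'\|^2 &&(T\text{ is relaxed monotone}).
\end{aligned}$$

The Cauchy–Schwarz inequality gives $r\le s$ and $k\le m$. We put

$$G=S-T,\qquad \kappa=k-c,\qquad M=m+d,$$

so that $0\le\kappa\le M$, and

$$\sigma=\sqrt{s^2-r^2},\qquad \mu=\sqrt{M^2-\kappa^2},\qquad \gamma=\sigma\mu-r\kappa .$$

The step $t$ is always positive, and $\tau=1-t$.

## 3. GENERALIZED VARIATIONAL INEQUALITIES

We begin with two classical facts, then state the results and the counterexamples. The proofs of the results follow.

The projection $P_K$ is nonexpansive, and $y=P_Ku$ iff $y\in K$ and $\langle y-u,v-y\rangle\ge0$ for all $v\in K$ [3, Chap. I]. Taking $y=f(x)$ and $u=\tau f(x)+tG(x)$, we see that (1) is equivalent to

$$f(x)=P_K[\tau f(x)+tG(x)]. \tag{2}$$

LEMMA 3.1 [8]. *If $(f,S,T)$ is admissible, then $f$ is bijective and $f^{-1}$ is Lipschitz continuous with constant $1/r$.*

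*Proof.* For each $y$, the map $x\mapsto x-rs^{-2}(f(x)-y)$ is a contraction with constant $(1-r^2/s^2)^{1/2}$, so $f(x)=y$ has exactly one solution. Strong monotonicity gives $\|fx-fx'\|\ge r\|x-x'\|$. ∎

The iteration of [6] is therefore well defined.

ALGORITHM 3.1. Starting from any $x_0\in H$, set $w_n=Sx_n$, $z_n=Tx_n$, and

$$f(x_{n+1})=P_K[(1-t)f(x_n)+t(w_n-z_n)].$$

THEOREM 3.1. *Let $(f,S,T)$ be admissible, let $0<t\le1$, and suppose that*

$$2(1-t)\gamma+tM^2<(2-t)r^2. \tag{3}$$

*Then* (1) *has exactly one solution $(x,w,z)$, and for every $x_0$ the sequences $\{x_n\}$, $\{w_n\}$, $\{z_n\}$, $\{f(x_n)\}$ of Algorithm* 3.1 *converge in norm to $x$, $w$, $z$, $f(x)$.*

When $f$ is the identity, $r=s=1$ and (3) reads $t<2(1+\kappa)/(1+2\kappa+M^2)$. This is Yao's bound [7], applied to $S-T$.

To state Verma's theorem, put $p=(1-2r+s^2)^{1/2}$ and

$$A=1+2\kappa+M^2-p^2,\qquad B=1+\kappa-p(p-r),\qquad C=1-(r-p)^2 .$$

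Theorem 3.1 of [6] asserts convergence to a solution for admissible triples with

$$m\ge1,\qquad c<k,\qquad B>\sqrt{AC},\qquad \Bigl|t-\frac BA\Bigr|<\frac{\sqrt{B^2-AC}}{A}. \tag{4}$$

The last inequality is equivalent to

$$A>0\quad\text{and}\quad At^2-2Bt+C<0. \tag{5}$$

COROLLARY 3.1 (Verma's theorem, corrected). *Let $(f,S,T)$ be admissible and let* (4) *hold. If, in addition,*

$$0<t\le1\qquad\text{and}\qquad(1-t)p<r, \tag{6}$$

*then the conclusion of Theorem* 3.1 *holds.*

The proof in [6] needs both parts of (6). It multiplies inequalities by $1-t$ as a nonnegative number. Its contraction constant is at least $(1-t)p/r$ and must be less than $1$. The following examples show that neither part can be omitted from the statement.

EXAMPLE 3.1 (no solution). Let $H=\mathbb C$, regarded as the Euclidean plane, let $K=\mathbb R$, and let

$$f(x)=\tfrac15(1+3i)x,\qquad S(x)=1+(-4+2i)x,\qquad T=0 .$$

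This triple is admissible with $r=\frac15$, $s^2=\frac25$, $k=4$, $m=\frac92$, and $c=d=\frac12$. Then $p=1$, $A=32$, $B=\frac{37}{10}$, and $C=\frac9{25}$, so $B>\sqrt{AC}$. For $t=\frac18$ we have $At^2-2Bt+C=-\frac{13}{200}$. Hence (4) holds, and $t\le1$.

However, $S(x)=1+(1+7i)f(x)$ and $P_K=\operatorname{Re}$. Whenever $f(x)\in K$, the right side of (2) therefore equals $f(x)+t$. Thus (1) has no solution, and $f(x_n)=f(x_0)+nt$ for $f(x_0)\in K$.

EXAMPLE 3.2 (divergence). Let $H=K=\mathbb R$, $f(x)=2x$, $S(x)=-x$, and $T=0$, with $r=s=2$, $k=m=1$, and $c=d=\frac12$. Then $p=1$, $A=\frac{13}4$, $B=\frac52$, and $C=0$. For $t=\frac32$ we have $At^2-2Bt+C=-\frac3{16}$. Hence (4) holds, and $(1-t)p<r$. The solution is $x=0$, but $x_{n+1}=-\frac54x_n$.

*Proof of Theorem 3.1.* Fix $x\ne x'$ and put

$$e=\frac{x-x'}{\|x-x'\|},\qquad a=\frac{fx-fx'}{\|x-x'\|},\qquad b=\frac{Gx-Gx'}{\|x-x'\|}.$$

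By admissibility,

$$\langle a,e\rangle\ge r,\qquad\|a\|\le s,\qquad\langle b,e\rangle\le-\kappa\le0,\qquad\|b\|\le M .$$

By Pythagoras' theorem, the components $a^\perp$ and $b^\perp$ orthogonal to $e$ have lengths at most $\sigma$ and $\mu$. Therefore

$$\langle a,b\rangle=\langle a,e\rangle\langle b,e\rangle+\langle a^\perp,b^\perp\rangle\le-r\kappa+\sigma\mu=\gamma .$$

Let $\delta=\max\{0,\,2\tau\gamma+tM^2\}$. Since $\tau\ge0$ and $\|a\|\ge r$,

$$\|\tau a+tb\|^2\le\tau^2\|a\|^2+t\delta\le\theta^2\|a\|^2,\qquad\text{where }\theta=(\tau^2+t\delta/r^2)^{1/2}. \tag{7}$$

By (3), $\theta^2<\tau^2+t(2-t)=1$.

As $P_K$ is nonexpansive, (7) shows that

$$\Phi(y)=P_K[\tau y+tG(f^{-1}y)]$$

is a contraction of $H$. Equation (2) says that $f(x)$ is a fixed point of $\Phi$, and the algorithm reads $f(x_{n+1})=\Phi(f(x_n))$. By Banach's theorem, (2) has exactly one solution $x$, and $f(x_n)\to f(x)$. Continuity of $f^{-1}$, $S$, and $T$ gives the other three limits. ∎

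*Proof of Corollary 3.1.* We check (3). Put $\zeta=r+i\sigma$ and $\omega=-\kappa+i\mu$. Then $|\zeta|=s$, $|\omega|=M$, $\operatorname{Re}(\zeta\bar\omega)=\gamma$, and $|\zeta-1|=p$. By (5),

$$|\tau+t\omega|^2-(r-\tau p)^2=At^2-2Bt+C<0 .$$

Together with (6), this gives $|\tau\zeta+t\omega|\le\tau p+|\tau+t\omega|<r$. Squaring, we obtain $\tau^2s^2+t(2\tau\gamma+tM^2)<r^2$. Since $s\ge r$ and $1-\tau^2=t(2-t)$, inequality (3) follows. ∎

Theorem 3.1 is strictly more general than the corollary. For instance, if $s=r<\frac12$, then $\gamma\le0$ and (3) holds for all small $t>0$, whereas (6) requires $t>(1-2r)/(1-r)$.

It remains to say what is true outside (6). The same decomposition settles this for every choice of constants.

PROPOSITION 3.1. *Fix $0<r\le s$, $0<c\le k\le m$, $d>0$, and $t>0$. Let $\rho$ be the maximum of $|\tau+t(\alpha-\beta)/\xi|$ over all complex $\xi,\alpha,\beta$ with*

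$$\operatorname{Re}\xi\ge r,\ \ |\xi|\le s;\qquad \operatorname{Re}\alpha\le-k,\ \ |\alpha|\le m;\qquad \operatorname{Re}\beta\ge-c,\ \ |\beta|\le d. \tag{8}$$

*If $\rho<1$, the conclusion of Theorem* 3.1 *holds for all $H$, $K$, and all triples admissible with these constants. If $\rho\ge1$, Algorithm* 3.1 *fails to converge for some such triple on $H=K=\mathbb C$ and some $x_0$. For $t\ge1$, we have $\rho<1$ iff $t<2r/(r+M)$.*

*Proof.* Let $\rho<1$. Keep $e,a,b$ as above, and write $b=b_1-b_2$, where $b_1$ and $b_2$ are the difference quotients of $S$ and $T$. Choose $\varepsilon=\pm1$ with $\varepsilon\tau=|\tau|$. The numbers

$$\xi=\langle a,e\rangle+i\varepsilon\|a^\perp\|,\qquad\alpha=\langle b_1,e\rangle+i\|b_1^\perp\|,\qquad\beta=\langle b_2,e\rangle-i\|b_2^\perp\|$$

satisfy (8). The real part of $\tau\xi+t(\alpha-\beta)$ is $\langle\tau a+tb,e\rangle$. Its imaginary part is

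$$|\tau|\,\|a^\perp\|+t\|b_1^\perp\|+t\|b_2^\perp\|\ge\|(\tau a+tb)^\perp\| .$$

Hence $\|\tau a+tb\|\le|\tau\xi+t(\alpha-\beta)|\le\rho|\xi|=\rho\|a\|$. So $\Phi$ is a contraction, and we finish as in Theorem 3.1.

Let $\rho\ge1$, and take $\xi,\alpha,\beta$ attaining the maximum. The maps $f(x)=\xi x$, $S(x)=\alpha x$, $T(x)=\beta x$ on $H=K=\mathbb C$ form an admissible triple. For $x_0=1$ we get $x_n=\lambda^n$, where $\lambda=\tau+t(\alpha-\beta)/\xi$ and $|\lambda|\ge1$. Moreover $\lambda\ne1$, because $\operatorname{Re}(\alpha-\beta)\le0<\operatorname{Re}\xi$. Thus $|x_{n+1}-x_n|\ge|\lambda-1|>0$ for all $n$.

Finally, for $t\ge1$ the triangle inequality gives $\rho\le t-1+tM/r$, with equality at $(\xi,\alpha,\beta)=(r,-m,d)$. This yields the last assertion. ∎
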